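\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\tf}{\tilde{f}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{A short proof of the KL estimate for the score-based Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Huang and Wang that bounds the KL error of the score-based Landau equation on the torus by the score-matching loss. Since a score has mean zero, its average can be added to the Landau velocity field without changing the equation. The field then becomes a negative definite operator applied to the score, and the estimate follows by completing a square, as it does for a linear Fokker--Planck equation. The collision kernel is never differentiated, and the only estimate we quote is Pinsker's inequality. The resulting constants are smaller than the original ones and involve neither the dimension nor the divergence of the kernel.
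\end{abstract}

\section{Introduction}
The Landau equation describes how collisions redistribute the velocities of charged particles in a plasma. Score-based particle methods, proposed independently by Huang and Wang \cite{HW} and by Ilin, Hu and Wang \cite{IHW}, solve it by moving particles along a field built from a learned score. They are justified by an estimate of the error in terms of the training loss, and that estimate is our subject.

In the spatially homogeneous case, with velocities in the torus $\T^d$, the equation reads
\begin{equation}\label{landau}
\partial_t\tf_t+\nabla\cdot(\tf_t\,U[\tf_t])=0,\qquad
U[\rho]:=-\int A(v-v_*)\,(\nabla\log\rho-\nabla_*\log\rho_*)\,\rho_*\,\rd v_* .
\end{equation}
Here $A$ is the collision kernel, a star denotes evaluation at $v_*$, and integrals are over $\T^d$. Replacing the score by a learned vector field $s_t$ gives the score-based Landau equation
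\begin{equation}\label{score}
\partial_t f_t+\nabla\cdot(f_t\,U^\delta)=0,\qquad
U^\delta:=-\int A(v-v_*)\,(s_t-s_{t,*})\,f_{t,*}\,\rd v_* .
\end{equation}
Write $\delta_t:=\nabla\log f_t-s_t$ and $\KL{f}{\tf}:=\int f\log(f/\tf)\,\rd v$. If $0\prec\lambda_1I_d\preceq A\preceq\lambda_2I_d$ and $|\nabla\log\tf_t|\le M$, the main theorem of Huang and Wang \cite[Theorem 3.2]{HW} asserts that
\begin{equation}\label{HW}
\frac{\rd}{\rd t}\KL{f_t}{\tf_t}
\le\Big(\frac{2d}{\lambda_1}\|\nabla\cdot A\|_{L^\infty}^2+M^2\frac{2d^2}{\lambda_1}\|A\|_{L^\infty}^2\Big)\KL{f_t}{\tf_t}
+\frac{4d^2}{\lambda_1}\|A\|_{L^\infty}^2\int f_t|\delta_t|^2\,\rd v .
\end{equation}
We take the $L^\infty$ norms entrywise, which is the strongest of the usual readings. The statement in \cite{HW} prints $M$ where \eqref{HW} has $M^2$. This is a misprint: the proof there yields $M^2$ up to its last line, and Appendix~\ref{app:M} shows that the version with $M$ is false in general.

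The known route to \eqref{HW} starts with an integration by parts in $v_*$, which gives the drift--diffusion form
\begin{equation}\label{drift}
U[\rho]=-(A*\rho)\nabla\log\rho+(\nabla\cdot A)*\rho .
\end{equation}
The derivative of the KL divergence then splits into a dissipation term and four errors: one from the diffusion matrix, one from the drift, one from $\delta_t$ and one from $\delta_{t,*}$. Each error needs its own estimate. The proof in \cite{HW} proceeds in this way, as does the short proof by Ilin \cite{Ilin} of a related bound for the Coulomb kernel on $\R^3$. The form \eqref{drift} also underlies the estimate for Maxwell molecules in \cite{IHW} and the mean-field limit in \cite{CGJ}. In his work on weak--strong uniqueness, Tabary \cite{Tabary} instead keeps the dissipation in its symmetric two-particle form. His remainder contains derivatives of the kernel and second derivatives of the strong solution.

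Our proof does not use \eqref{drift}. We write the two velocity fields as
\[
U[\tf_t]=-S_{\tf_t}\nabla\log\tf_t,\qquad U^\delta=-S_{f_t}s_t ,
\]
where $s_t$ is centered and $S_\rho$ is a self-adjoint operator on $L^2(\rho)$ with spectrum in $[\lambda_1,\lambda_2]$. There is no drift, the score error is absorbed by completing a square, and a single remainder is left: the dependence of $S_\rho$ on $\rho$. It is bounded by the triangle inequality.

The ingredients have precedents. The completion of the square is that of Boffi and Vanden-Eijnden \cite[Proposition 1]{BV} for the linear Fokker--Planck equation, with $S_\rho$ in place of their diffusion matrix. The symmetrization in $(v,v_*)$ is the classical weak form of the Landau operator, applied to relative entropy in \cite{Tabary}. Bounding a Fisher information by the two-particle dissipation is the theme of entropy dissipation estimates such as \cite{Des}. Adding an average to remove a null space is a standard device for graph Laplacians; see for example \cite{GBS}. Our contribution is to observe that this device lets the linear argument of \cite{BV} prove \eqref{HW}.

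Section~\ref{sec:2} defines $S_\rho$, Section~\ref{sec:3} proves the estimate, and Section~\ref{sec:4} concludes. The two appendices discuss how the statement in \cite{HW} should be read. The proof does not use them.

\section{A coercive form of the velocity field}\label{sec:2}
For a probability density $\rho$, let $L^2(\rho)$ be the space of vector fields that are square integrable against $\rho$, with inner product $\langle\cdot,\cdot\rangle_\rho$ and norm $\|\cdot\|_\rho$. Let $\E_\rho w:=\int w\rho\,\rd v$. On the torus every score has mean zero:
\begin{equation}\label{mean}
\E_\rho\nabla\log\rho=\int\nabla\rho\,\rd v=0 .
\end{equation}

\subsection{Adding the mean}
The integral operator in \eqref{landau} annihilates constant fields, so it is not coercive. We therefore add a multiple $c>0$ of the mean, and define
\begin{align}
S_\rho w&:=\int A(v-v_*)(w-w_*)\,\rho_*\,\rd v_*+c\,\E_\rho w \label{S1}\\
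&\phantom{:}=c\,w+\int\big(A(v-v_*)-cI_d\big)(w-w_*)\,\rho_*\,\rd v_* . \label{S2}
\end{align}
By \eqref{mean} the added term vanishes on the score of $\rho$, so $U[\rho]=-S_\rho\nabla\log\rho$.

\subsection{Centering the learned score}
Only differences of values of $s_t$ enter \eqref{score}, so replacing $s_t$ by $s_t-\E_{f_t}s_t$ leaves the equation unchanged. By \eqref{mean}, this replaces $\delta_t$ by $\delta_t-\E_{f_t}\delta_t$, which does not increase the loss $\|\delta_t\|_{f_t}^2$. We may thus assume that $\E_{f_t}s_t=0$. With $\ts_t:=\nabla\log\tf_t$, we then have
\begin{equation}\label{fields}
U[\tf_t]=-S_{\tf_t}\ts_t,\qquad U^\delta=-S_{f_t}s_t .
\end{equation}

\section{Theoretical analysis}\label{sec:3}
We work in the setting of \cite[Section 3]{HW}:
\begin{itemize}
\item[(A.1)] The collision kernel $A(z)=A(z)^\top=A(-z)$ obeys $\lambda_1I_d\preceq A\preceq\lambda_2I_d$ with $\lambda_1>0$.
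\item[(A.2)] The solutions $\tf_t$ of \eqref{landau} and $f_t$ of \eqref{score} are probability densities in $L^\infty([0,T],W^{2,\infty}(\T^d))$.
\item[(A.3)] $|\nabla\log\tf_t|\le M$ on $[0,T]\times\T^d$.
\end{itemize}
The equations hold in the sense of distributions, and the loss $\|\delta_t\|_{f_t}^2$ is understood to be integrable in time. The two symmetries in (A.1) are those of the Landau kernel, which \cite{HW} uses for the weak formulation and the conservation laws (see also Appendix~\ref{app:even}). We quote Pinsker's inequality \cite[Lemma 2.5]{Tsy}: any two probability densities satisfy
\begin{equation}\label{pinsker}
\|f-\tf\|_{L^1}^2\le2\KL{f}{\tf}.
\end{equation}

From now on $c:=(\lambda_1+\lambda_2)/2$. The kernel enters the proof only through the next proposition.

\begin{proposition}\label{prop}
Assume (A.1), and let $\rho,\rho'$ be probability densities.
\begin{itemize}
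\item[(i)] $S_\rho$ is self-adjoint on $L^2(\rho)$, and $\lambda_1\|w\|_\rho^2\le\langle w,S_\rho w\rangle_\rho\le\lambda_2\|w\|_\rho^2$.
\item[(ii)] If $|w|\le M$, then $|S_\rho w-S_{\rho'}w|\le(\lambda_2-\lambda_1)M\|\rho-\rho'\|_{L^1}$.
\end{itemize}
\end{proposition}
\begin{proof}
Exchanging $v$ and $v_*$, we get from \eqref{S1} the symmetric expression
\[
\langle w',S_\rho w\rangle_\rho=\frac12\iint(w'-w'_*)\cdot A(v-v_*)(w-w_*)\,\rho\rho_*\,\rd v\,\rd v_*+c\,\E_\rho w'\cdot\E_\rho w .
\]
For (i), take $w'=w$ and compare term by term with the variance identity
\[
\|w\|_\rho^2=\frac12\iint|w-w_*|^2\rho\rho_*\,\rd v\,\rd v_*+|\E_\rho w|^2 .
\]
For (ii), use \eqref{S2}: the matrix $A-cI_d$ has operator norm at most $(\lambda_2-\lambda_1)/2$, and $|w-w_*|\le2M$.
\end{proof}

Our main result is the following sharpening of \eqref{HW}.

\begin{theorem}[KL estimate on $\T^d$]\label{main}
Under (A.1)--(A.3), for almost every $t\in[0,T]$,
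\begin{equation}\label{new}
\frac{\rd}{\rd t}\KL{f_t}{\tf_t}\le\frac{(\lambda_2-\lambda_1)^2M^2}{\lambda_1}\KL{f_t}{\tf_t}+\frac{\lambda_2}{2}\int f_t|\delta_t|^2\,\rd v .
\end{equation}
In particular, \eqref{HW} holds.
\end{theorem}

We drop the index $t$ and set $u:=\nabla\log(f/\tf)$. Like the proofs in \cite{BV,HW,Ilin,IHW}, ours begins with the chain rule for the KL divergence.

\begin{lemma}\label{chain}
The function $t\mapsto\KL{f}{\tf}$ is absolutely continuous, with derivative $\langle u,U^\delta-U[\tf]\rangle_f$.
\end{lemma}
\begin{proof}
Use conservation of mass, integrate by parts, and note that $\tf\,\nabla(f/\tf)=fu$:
\[
\frac{\rd}{\rd t}\KL{f}{\tf}=\int\Big(\partial_tf\,\log\frac f{\tf}-\partial_t\tf\,\frac f{\tf}\Big)\rd v
=\int\big(fu\cdot U^\delta-fu\cdot U[\tf]\big)\,\rd v .
\]
This proves the lemma for smooth positive solutions. Remark~\ref{rem:reg} justifies the same line under (A.2).
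\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $s=\ts+u-\delta$, formula \eqref{fields} gives
\[
U^\delta-U[\tf]=S_f(\delta-u)+r,\qquad r:=S_{\tf}\ts-S_f\ts .
\]
Apply Lemma~\ref{chain}, then $\langle u-\delta,S_f(u-\delta)\rangle_f\ge0$, and then the bounds of Proposition~\ref{prop}(i):
\begin{align*}
\frac{\rd}{\rd t}\KL{f}{\tf}
&=\langle u,S_f(\delta-u)\rangle_f+\langle u,r\rangle_f\\
&\le\tfrac12\langle\delta,S_f\delta\rangle_f-\tfrac12\langle u,S_fu\rangle_f+\langle u,r\rangle_f\\
&\le\frac{\lambda_2}2\|\delta\|_f^2-\frac{\lambda_1}2\|u\|_f^2+\|u\|_f\|r\|_f
\;\le\;\frac{\lambda_2}2\|\delta\|_f^2+\frac{\|r\|_f^2}{2\lambda_1}.
\end{align*}
By Proposition~\ref{prop}(ii) and \eqref{pinsker}, $\|r\|_f^2\le2(\lambda_2-\lambda_1)^2M^2\KL{f}{\tf}$. This proves \eqref{new}.

The operator norm of $A$ is at most $d\|A\|_{L^\infty}$, so we may take $\lambda_2=d\|A\|_{L^\infty}$ in (A.1). Then \eqref{HW} follows from \eqref{new}, because $(\lambda_2-\lambda_1)^2\le2\lambda_2^2$ and $\lambda_2/2\le4\lambda_2^2/\lambda_1$.
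\end{proof}

\begin{remark}\label{rem:reg}
Assumption (A.2) allows $f$ to vanish. The chain rule is computed formally in \cite{HW}, and can be justified as follows. By (A.3), $\tf$ is bounded away from zero. Taylor's formula and $f\ge0$ give $|\nabla f|^2\le Cf$. Hence $\nabla\log f$, $s$ and $U^\delta$ lie in $L^2(f\,\rd v\,\rd t)$. The bounded functions $f,\tf\in L^2([0,T],H^1)$ therefore have time derivatives in $L^2([0,T],H^{-1})$, and for $\varepsilon>0$ the chain rule gives
\[
\frac{\rd}{\rd t}\int(f+\varepsilon)\log\frac{f+\varepsilon}{\tf}\,\rd v
=\int\Big(fU^\delta\cdot\nabla\log\frac{f+\varepsilon}{\tf}-\tf\,U[\tf]\cdot\nabla\frac{f+\varepsilon}{\tf}\Big)\rd v .
\]
The integrand on the right is bounded in absolute value by $C(1+\sqrt f\,|U^\delta|)$, uniformly in $\varepsilon\le1$. Integrate in time and let $\varepsilon\to0$ by dominated convergence.
\end{remark}

\section{Conclusion}\label{sec:4}
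Adding the mean of the score makes the operator in the Landau velocity field coercive, and the theorem of Huang and Wang then follows from the linear Fokker--Planck argument with one remainder. The bound \eqref{new} holds for kernels that are merely measurable, and its constants do not involve $d$. Like the original theorem, it relies on (A.1), which excludes the unregularized kernel $|z|^\gamma(|z|^2I_d-z\otimes z)$. The papers \cite{Ilin,IHW,Tabary} treat such kernels on the whole space, and we do not claim to reprove their results.

\appendix

\section{The power of $M$}\label{app:M}
For $M\le2$, the bound \eqref{new} also implies \eqref{HW} with $M$ in place of $M^2$. For large $M$ that version is false.

\begin{proposition}
There are a smooth kernel and smooth positive solutions satisfying (A.1)--(A.3), with $f_0=\tf_0$, for which \eqref{HW} with $M$ in place of $M^2$ fails on an interval of times.
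\end{proposition}
\begin{proof}
On $(\R/2\pi\mathbb Z)^2$ take $A(z)=\operatorname{diag}(2+\cos z_2,\,1)$. Then $\lambda_1=1$ and $\nabla\cdot A=0$, so $U[\rho]=-(A*\rho)\nabla\log\rho$ by \eqref{drift}. For an integer $k\ge1$ and $\eta>0$, define probability densities
\[
\tf_0\propto\exp(\cos kv_1),\qquad h_0\propto\exp\big((1-\eta\cos v_2)\cos kv_1+\cos v_2\big).
\]
The number $m:=\int h_0\cos v_2\,\rd v<1$ is independent of $k$ and has a positive limit as $\eta\to0$. Fix $\eta$ with $3\eta<m$. Let $\tf_t$ and $h_t$ be the smooth positive solutions of the linear parabolic equations
\[
\partial_t\tf=2\partial_1^2\tf+\partial_2^2\tf,\qquad
\partial_th=(2+me^{-t}\cos v_2)\,\partial_1^2h+\partial_2^2h .
\]
Their $v_2$-marginals solve the heat equation, so $A*\tf_t=\operatorname{diag}(2,1)$ and $A*h_t=\operatorname{diag}(2+me^{-t}\cos v_2,\,1)$. Thus both solve \eqref{landau}. The heat flow preserves the inequality $|\nabla\tf|\le k\tf$, so (A.3) holds with $M=k$.

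At $t=0$ the field $u=\nabla\log(h_0/\tf_0)$ has $u_1=-\eta\cos v_2\,\partial_1\log\tf_0=\eta k\cos v_2\sin kv_1$ and $|u_2|\le2$. Lemma~\ref{chain} gives
\[
\frac{\rd}{\rd t}\KL{h_t}{\tf_t}\Big|_{t=0}
=\int h_0\Big[\Big(\frac m\eta-2-m\cos v_2\Big)u_1^2-u_2^2\Big]\rd v\ge\kappa k^2-4,
\]
where $\kappa>0$ is independent of $k$. The value $\KL{h_0}{\tf_0}$ is also independent of $k$, and $h_t$ solves \eqref{score} with $\delta_t=0$. The right side of \eqref{HW}, with $M$ in place of $M^2$, is therefore $O(k)$. For large $k$ that inequality fails at $t=0$, and by continuity on some interval $[0,2t_0]$.

It remains to make the initial data agree. Put $f_t=(1-\chi(t))\tf_t+\chi(t)h_t$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes at $0$ and equals $1$ for $t\ge t_0$. For $t\ge t_0$ take $s_t=\nabla\log h_t$. For $t<t_0$ take
\[
s_t=S_{f_t}^{-1}\big(f_t^{-1}\nabla\Delta^{-1}\partial_tf_t\big),
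\]
which is defined by Proposition~\ref{prop}(i). This field is centered, because $c\,\E_fs=\E_fS_fs=0$. Hence $fU^\delta=-\nabla\Delta^{-1}\partial_tf$ for $t<t_0$. So $f_t$ solves \eqref{score} with $f_0=\tf_0$, and the inequality fails on $(t_0,2t_0)$.
\end{proof}

\section{Kernels that are not even}\label{app:even}
Landau kernels are even, but the proof of \cite[Theorem 3.2]{HW} happens not to use this. For completeness we check \eqref{HW} without evenness, by a condensed form of the argument of \cite{HW}. Assume that $K:=\nabla\cdot A$ is bounded, take $\lambda_2=d\|A\|_{L^\infty}$, and put $\theta:=\|f-\tf\|_{L^1}$. By \eqref{drift}, $U^\delta-U[\tf]=-(A*f)u+q$, where
\begin{align*}
q&:=K*(f-\tf)-\big(A*(f-\tf)\big)\ts+\int A(v-v_*)(\delta-\delta_*)f_*\,\rd v_*,\\
|q|&\le\sqrt d\,\|K\|_{L^\infty}\theta+\lambda_2M\theta+\lambda_2|\delta|+\lambda_2\|\delta\|_f .
\end{align*}
Since $A*f\succeq\lambda_1I_d$, Lemma~\ref{chain} and the Cauchy--Schwarz inequality give
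\[
\frac{\rd}{\rd t}\KL{f}{\tf}\le\frac{\|q\|_f^2}{4\lambda_1}
\le\frac{(d\|K\|_{L^\infty}^2+\lambda_2^2M^2)\,\theta^2+2\lambda_2^2\|\delta\|_f^2}{\lambda_1},
\]
and \eqref{HW} follows from \eqref{pinsker}.

\end{document}
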